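\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bmin}{b_{\mathrm{min}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Optimal PAC-Bayesian Bounds For Lifelong Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifelong learner plays $n$ bandit tasks, each with $K$ arms and $m$ rounds, and must certify the reward that a base algorithm will earn on a new task. The PAC-Bayesian bounds of Flynn, Reeb, Kandemir and Peters for this problem need a monotonicity assumption, contain a term that cannot be computed from the data, and have a penalty that does not vanish when $m$ is fixed. We prove a computable bound that holds for arbitrary adaptive behaviour policies. If each task is explored with a P\'olya urn with constant probability, the bound converges to the true reward uniformly in $m$. With $t$ denoting the PAC-Bayesian complexity divided by $n$, the gap is of order $\sqrt t$ for two arms, $\sqrt{t\ln(e\min\{m,1/t\})}$ for three arms, and $\min\{\sqrt{m^{K-3}t},\,t^{1/(K-1)}\}$ for any fixed $K\ge4$. We prove that no exploration rule and no estimator can improve these rates, including the logarithm, when the complexity is at least of order $\ln n$.
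\end{abstract}

\section{Introduction}

In lifelong learning, experience from past tasks is used to prepare for future ones. In Baxter's model \cite{baxter}, the tasks are independent draws from an unknown environment, and the learner extracts an inductive bias from them. PAC-Bayesian analyses \cite{pentina,amit} take this bias to be a prior for a base learning algorithm, and they bound the performance of the learned prior on an unseen task.

Suppose, for instance, that a tutoring system has $m$ sessions with each student and chooses one of $K$ teaching methods in each session. After $n$ students, we would like to retune the system and to guarantee how well it will serve the next student. The retuned system would have reacted differently to the earlier students, and their sessions cannot be repeated.

Flynn, Reeb, Kandemir and Peters \cite{flynn} gave the first PAC-Bayesian bounds for this setting, in which every task is a multi-armed bandit (MAB). Three difficulties remain in their results. The bounds assume that expected rewards do not decrease from one task to the next. They contain an unknown term $c_n$, whose replacement is posed there as a problem for future work. Finally, their penalty is of order $n^{-1/2}+m^{-1/2}$, so many short tasks do not make it small. One could avoid all three difficulties by importance weighting whole trajectories and applying a recent off-policy bound \cite{sakhi,haddouche}. The weights would then be as large as $K^m$, even under uniform exploration.

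We use the fact that rewards from the same arm of the same task are interchangeable. A logged task can therefore be replayed to a new algorithm until some arm runs out of rewards \cite{mandel15}. In general the time at which this happens depends on the algorithm and on the rewards, which biases the result. Our starting observation is that, when the log comes from a P\'olya urn, this time has the same known distribution for \emph{every} algorithm and \emph{every} task.

Our contributions are the following.
\begin{enumerate}
\item We prove computable PAC-Bayesian bounds with no monotonicity assumption and no term $c_n$. They cover the reward of the base algorithm when it collects its own data (Theorem \ref{thm:main}) and the marginal transfer reward of \cite{flynn} (Theorem \ref{thm:marginal}).
\item Under urn exploration, we show that the gap in Theorem \ref{thm:main} vanishes as $n\to\infty$, uniformly in $m$, at the rates given in the abstract (Lemma \ref{lem:rates}).
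\item We prove matching minimax lower bounds (Theorem \ref{thm:lower}). We also show that the per-round exploration used in \cite{flynn} needs exponentially many tasks in $m$ (Proposition \ref{prop:soft}).
\end{enumerate}

\section{PAC-Bayesian Bounds}

We first record the concentration result that we need. It is a version of the logarithmic smoothing bounds of Sakhi et al.\ \cite{sakhi} and Haddouche and Sakhi \cite{haddouche}, and we claim no novelty for it. All functions in this paper are assumed to be jointly measurable.

Let $(\cF_i)_{i=0}^n$ be a filtration. For each parameter $\theta$, let $Z_i(\theta)\ge0$ be $\cF_i$-measurable and let $\mu_i(\theta)\in[0,1]$ be $\cF_{i-1}$-measurable. For a distribution $\cQ$ over $\theta$ and $\lambda>0$, write
\[
\bar\mu(\cQ)=\E_{\theta\sim\cQ}\Big[\frac1n\sum_{i=1}^n\mu_i(\theta)\Big],\qquad
\widehat Z_\lambda(\cQ)=\E_{\theta\sim\cQ}\Big[\frac1{\lambda n}\sum_{i=1}^n\ln(1+\lambda Z_i(\theta))\Big].
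\]

\begin{lemma}[cf.\ \cite{sakhi,haddouche}]\label{lem:pb}
Fix a non-random distribution $\cP$, $\lambda>0$ and $\delta\in(0,1]$.

(a) If $\E[Z_i(\theta)|\cF_{i-1}]\le\mu_i(\theta)$ for all $i,\theta$, then with probability at least $1-\delta$, for all $\cQ$,
\[
\bar\mu(\cQ)\ge\widehat Z_\lambda(\cQ)-\frac{\KL(\cQ\|\cP)+\ln(1/\delta)}{\lambda n}.
\]

(b) Suppose that there are variables $0\le Z_i'(\theta)\le Z_i(\theta)$ and constants $\beta,v$ with $\E[Z'_i(\theta)|\cF_{i-1}]\ge\mu_i(\theta)-\beta$ and $\E[Z'_i(\theta)^2|\cF_{i-1}]\le v$. Then with probability at least $1-\delta$, for all $\cQ$,
\[
\bar\mu(\cQ)\le\widehat Z_\lambda(\cQ)+\beta+\lambda v+\frac{\KL(\cQ\|\cP)+\ln(1/\delta)}{\lambda n}.
\]
\end{lemma}

\begin{proof}
Let $F(\theta)=\prod_i(1+\lambda Z_i)e^{-\lambda\mu_i}$ in case (a), and $F(\theta)=\prod_i(1+\lambda Z_i)^{-1}e^{\lambda(\mu_i-\beta)-\lambda^2v}$ in case (b). Every factor has conditional expectation at most one. This follows from $1+x\le e^x$ and, in case (b), from
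\[
(1+\lambda Z_i)^{-1}\le(1+\lambda Z_i')^{-1}\le1-\lambda Z_i'+\lambda^2Z_i'^2.
\]
By Markov's inequality, $\E_{\cP}[F]\le1/\delta$ with probability at least $1-\delta$. The Donsker--Varadhan inequality $\E_{\cQ}[\ln F]\le\KL(\cQ\|\cP)+\ln\E_{\cP}[F]$ gives both claims.
\end{proof}

\section{PAC-Bayesian Bounds for Lifelong Multi-Armed Bandits}

\subsection{Problem Setup}

The model is that of \cite{flynn}. There are $K\ge2$ arms. A task $T$ gives each arm $a$ a reward distribution on $[0,1]$, with mean $R_T(a)$. For a distribution $Q$ over arms, $R_T(Q)=\E_{a\sim Q}[R_T(a)]$. The tasks $T_1,T_2,\dots$ are i.i.d.\ from an unknown environment.

A \emph{policy} maps a history of action-reward pairs to a distribution over arms. In task $i$, a behaviour policy $b_i$ collects $D_i=((a_{ij},r_{ij}))_{j=1}^m$, and $D_i^{:j}$ denotes the first $j$ pairs. Let $\cF_{i-1}$ contain everything that precedes task $i$, including the learner's own randomness. The policy $b_i$ is $\cF_{i-1}$-measurable and known to the learner, and $T_i$ is independent of $\cF_{i-1}$.

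A base algorithm $A$ and a prior $P$ define the policy $A_P=A(\cdot,P)$. A hyperprior $\cP$ is a distribution over priors that is fixed in advance, while a hyperposterior $\cQ$ may depend on the data.

We call a pair of policies $\pi=(b,q)$ a \emph{deployment}. The first policy collects the data and the second is scored. Its value is
\[
V(b,q)=\E\Big[\frac1m\sum_{j=1}^mR_T\big(q(D^{:j-1})\big)\Big],
\]
where $T$ is a new task and $D$ is collected in $T$ by $b$. Two cases matter:
\[
\cR_{\mathrm{on}}(\cQ)=\E_{P\sim\cQ}[V(A_P,A_P)],\qquad
\cR(\cQ)=\E_{P\sim\cQ}\E_{b\sim\nu}[V(b,A_P)].
\]
Here $\nu$ is the unconditional law of $b_{n+1}$. The \emph{on-policy transfer reward} $\cR_{\mathrm{on}}$ is what the base algorithm earns when it is run on a new task. The \emph{marginal transfer reward} $\cR$ is the quantity bounded in \cite{flynn}.

To state the earlier result, let $\bar R_i(P)=\frac1m\sum_jR_{T_i}(A_P(D_i^{:j-1}))$ and
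\[
c_n=\sup_P\frac1n\sum_{i=1}^n\Big(\E[\bar R_i(P)|D_1,\dots,D_{i-1}]-\E[\bar R_i(P)]\Big).
\]
The \emph{monotonicity assumption} says that $\E[R_{T_i}(A_P(D_i^{:j}))]$ is non-decreasing in $i$, for all $j$ and $P$.

\begin{theorem}[{\cite[Theorem 2]{flynn}}]\label{thm:old}
Assume monotonicity, and that all behaviour probabilities are at least $\bmin>0$. Let $\lambda_1>0$ and $0<\lambda_2\le m\bmin$. With probability at least $1-\delta$, for all $\cQ$,
\begin{align*}
\cR(\cQ)\ge{}&\widehat{\cR}(\cQ)-\Big(\frac1{\lambda_1}+\frac1{n\lambda_2}\Big)\KL(\cQ\|\cP)-\frac1{nm\lambda_2}\sum_{i,j}\E_{P\sim\cQ}\big[\KL(A_P(D_i^{:j-1})\|P)\big]\\
&-c_n-\frac{\lambda_1}{8n}-\frac{(e-2)\lambda_2}{m\bmin}-\frac{\ln(2/\delta)}{\lambda_1}-\frac{\ln(2m/\delta)}{n\lambda_2},
\end{align*}
where $\widehat{\cR}(\cQ)=\frac1{nm^2}\sum_{i,j,k}\E_{P\sim\cQ}[A_P(a_{ik}|D_i^{:j-1})]\,r_{ik}/b_i(a_{ik}|D_i^{:k-1})$.
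\end{theorem}

The term $c_n$ cannot simply be deleted. Take two arms that always pay $1$ and $0$, and a single uniform prior. Let $A$ return the first action of its data set once there is one. Let the behaviour be uniform, except that the first action of each task $i\ge2$ repeats $a_{11}$ with probability $3/4$. Monotonicity holds with equality, and $\cR=1/2$. Now let $n,m\to\infty$ with $\lambda_1=\sqrt n$ and $\lambda_2=\sqrt m$. Every penalty other than $c_n$ vanishes, but $\widehat\cR\to3/4$ on the event $a_{11}=1$, which has probability $1/2$.

\subsection{Exploration Assumption}

The validity of our bounds needs no further assumption. Their tightness needs one, which the learner can enforce.

Let $N(D)$ be the vector that counts the pulls of each arm in $D$. Count vectors are compared coordinatewise, and $|c|$ is the sum of the entries of $c$. The \emph{P\'olya urn policy} is
\[
u(a|D^{:j})=\frac{N_a(D^{:j})+1}{j+K}.
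\]
For a policy $b$ and a history $D$, let $b[D]=\prod_jb(a_j|D^{:j-1})$. For $\alpha\in(0,1]$, the learner is \emph{$\alpha$-exploring} if
\[
b_i[D]\ge\alpha\,u[D]\qquad\text{for all $i\le n$ and all histories $D$ of length $m$}.
\]
Any policy $b'$ can be modified to satisfy this condition. At the start of the task, choose $u$ with probability $\alpha$ and $b'$ otherwise. This defines a policy with $b[D]=\alpha u[D]+(1-\alpha)b'[D]$.

\subsection{Main Results}

We first construct an unbiased estimate of $V(\pi)$ from one urn-explored task and bound its second moment (Lemmas \ref{lem:urn} and \ref{lem:replay}). We then extend it to arbitrary behaviour policies (Lemma \ref{lem:weights}) and apply Lemma \ref{lem:pb}.

There are $B(s)=\binom{s+K-1}{K-1}$ count vectors of size $s$. For integers $0\le s,\ell\le m$ and for $t>0$, define
\begin{equation}\label{eq:psi}
G_s=\frac{B(m)}{B(s)}=\prod_{a=1}^{K-1}\frac{m+a}{s+a},\qquad
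v_\ell=\frac1{m^2}\sum_{s=\ell}^{m-1}(2s+1)G_s,\qquad
\Psi(t)=\min_{0\le\ell\le m}\Big\{\frac\ell m+\sqrt{tv_\ell}\Big\}.
\end{equation}
Since $G_s\ge1$, we have $v_\ell\ge1-\ell^2/m^2$.

\begin{lemma}\label{lem:urn}
Let $N$ be the count vector after $m$ rounds of $u$. If $|c|=j\le m$, then $\Pr(c\le N)=1/G_{m-j}$.
\end{lemma}

\begin{proof}
Each of the $m!/\prod_aN_a!$ action sequences with counts $N$ has probability $(K-1)!\prod_aN_a!/(m+K-1)!$. This gives the classical fact that $N$ is uniform on its $B(m)$ possible values. The map $N\mapsto N-c$ is a bijection from the values with $N\ge c$ to the count vectors of size $m-j$.
\end{proof}

We \emph{replay} a data set $D$ to a deployment $\pi=(b,q)$ as follows. Put the rewards of each arm in a queue, in the order in which they were observed. Start from an empty history $H$, and repeat for $j=1,\dots,m$:
\begin{enumerate}
\item Draw $a'_j\sim q(H)$. Let $y_j$ be the first reward in the queue of $a'_j$, without removing it. If that queue is empty, let $y_j=0$.
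\item Draw $\tilde a_j\sim b(H)$. If the queue of $\tilde a_j$ is empty, stop and set $y_{j+1}=\dots=y_m=0$. Otherwise remove its first reward $r$ and append $(\tilde a_j,r)$ to $H$.
\end{enumerate}
The draws are made by inverse transform sampling from a uniform seed $U\in[0,1]^{2m}$, which is shared by all deployments. Set
\[
Y^\ell(\pi;D,U)=\frac1m\sum_{j=1}^{m-\ell}G_{m-j}\,y_j .
\]
Our bounds use only $Y^0$. The truncated sums are needed in the analysis.

\begin{lemma}\label{lem:replay}
Let $D$ be collected by $u$ in a new task, and let $U$ be independent. For every deployment $\pi$ and every $\ell$,
\[
\E[Y^0]=V(\pi),\qquad\E[Y^\ell]\ge V(\pi)-\frac\ell m,\qquad\E[(Y^\ell)^2]\le v_\ell .
\]
\end{lemma}

\begin{proof}
Given the task $T$, draw an array $X$ with $m$ independent rewards for each arm, and let the $k$th pull of arm $a$ return $X_{a,k}$. The urn ignores rewards, so $N=N(D)$ is independent of $(T,X,U)$.

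Consider the ideal replay that uses the seed $U$ and the complete rows of $X$ as queues. It never finds an empty queue, and it is distributed as a real run of $\pi$ in $T$. Its scores $y_j^*\in[0,1]$ therefore satisfy $\frac1m\sum_j\E[y_j^*]=V(\pi)$. Let $C_j$ be the count vector of $(\tilde a_1,\dots,\tilde a_{j-1},a'_j)$ in the ideal replay. Then $|C_j|=j$, and $(C_j,y_j^*)$ is a function of $(X,U)$.

The two replays make the same draws until the actual one stops. If $C_j\le N$, the actual replay reaches round $j$ and finds a reward for $a_j'$. If not, either it has stopped or that queue is empty. Hence $y_j=y_j^*\,\mathbb I\{C_j\le N\}$. Conditioning on $(X,U)$ and using Lemma \ref{lem:urn} gives
\[
\E[G_{m-j}\,y_j]=\E[y_j^*]\le1 .
\]
This proves the first two claims. For $j\le k$, since $y_j\le1$,
\[
\E[G_{m-j}y_j\,G_{m-k}y_k]\le G_{m-j}\,\E[G_{m-k}y_k]\le G_{m-j}.
\]
At most $2(m-j)+1$ ordered pairs of indices have minimum $j$. Summing over $j\le m-\ell$ and substituting $s=m-j$ proves the third claim.
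\end{proof}

After task $i$, draw an independent seed $U_i$ and include it in $\cF_i$. Define
\[
Z_i^\ell(\pi)=\frac{u[D_i]}{b_i[D_i]}\,Y^\ell(\pi;D_i,U_i),\qquad Z_i(\pi)=Z_i^0(\pi).
\]

\begin{lemma}\label{lem:weights}
For arbitrary behaviour policies, $\E[Z_i(\pi)|\cF_{i-1}]\le V(\pi)$. If the learner is $\alpha$-exploring, then also $\E[Z^\ell_i(\pi)|\cF_{i-1}]\ge V(\pi)-\ell/m$ and $\E[Z_i^\ell(\pi)^2|\cF_{i-1}]\le v_\ell/\alpha$.
\end{lemma}

\begin{proof}
Given $\cF_{i-1}$, the policy $b_i$ is fixed and $T_i$ is a new task. The laws of the data under $b_i$ and under $u$ differ only in the action probabilities. So for $f\ge0$,
\[
\E\Big[\frac{u[D_i]}{b_i[D_i]}f(D_i,U_i)\,\Big|\,\cF_{i-1}\Big]=\E_u\big[f(D,U)\,\mathbb I\{b_i[D]>0\}\big],
\]
where $\E_u$ is the expectation in Lemma \ref{lem:replay}. Taking $f=Y^0$ gives the first claim. For an $\alpha$-exploring learner, the indicator equals one and $u[D_i]/b_i[D_i]\le1/\alpha$. Taking $f=Y^\ell$ and $f=(Y^\ell)^2$ gives the other two.
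\end{proof}

We can now state our main result. Fix a family of deployments $(\pi_\theta)$ and a hyperprior $\cP$ over $\theta$, and write $\cV(\cQ)=\E_{\theta\sim\cQ}[V(\pi_\theta)]$. The choice $\theta=P$, $\pi_P=(A_P,A_P)$ gives $\cV=\cR_{\mathrm{on}}$. Let $\Lambda=\{2^{-k}:k=0,\dots,\lfloor\log_2n\rfloor\}$ and $\kappa(\cQ)=\KL(\cQ\|\cP)+\ln(2|\Lambda|/\delta)$. Define
\[
\cL_\lambda(\cQ)=\frac1{\lambda n}\Big(\sum_{i=1}^n\E_{\theta\sim\cQ}\big[\ln(1+\lambda Z_i(\pi_\theta))\big]-\kappa(\cQ)\Big),\qquad
\cL(\cQ)=\max\Big\{0,\ \max_{\lambda\in\Lambda}\cL_\lambda(\cQ)\Big\}.
\]
Every quantity in $\cL(\cQ)$ is known to the learner.

\begin{theorem}\label{thm:main}
For any environment, any behaviour policies and any $\delta\in(0,1]$, with probability at least $1-\delta$, for all $\cQ$,
\[
\cV(\cQ)\ge\cL(\cQ).
\]
If the learner is $\alpha$-exploring, then with probability at least $1-\delta$, for all $\cQ$,
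\[
\cL(\cQ)\le\cV(\cQ)\le\cL(\cQ)+3\,\Psi\Big(\frac{\kappa(\cQ)}{\alpha n}\Big).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:weights}, Lemma \ref{lem:pb}(a) applies with $\mu_i(\theta)=V(\pi_\theta)$. We use it for each $\lambda\in\Lambda$ with failure probability $\delta/(2|\Lambda|)$. Since $\cV\ge0$, the first claim fails with probability at most $\delta/2$.

Now let the learner be $\alpha$-exploring. For each $\lambda\in\Lambda$, apply Lemma \ref{lem:pb}(b) with $Z_i'=Z_i^\ell$, where $\ell$ is a non-random minimiser of $\ell/m+\lambda v_\ell/\alpha$. Outside a further event of probability $\delta/2$, for all $\cQ$ and $\lambda\in\Lambda$,
\begin{equation}\label{eq:gap}
\cV(\cQ)-\cL_\lambda(\cQ)\le\min_\ell\Big\{\frac\ell m+\frac{\lambda v_\ell}\alpha\Big\}+\frac{2\kappa}{\lambda n},\qquad\kappa=\kappa(\cQ).
\end{equation}
Put $t=\kappa/(\alpha n)$. If $3\Psi(t)\ge1$, the claim follows from $\cL\ge0$ and $\cV\le1$. Otherwise let $\ell$ attain $\Psi(t)$. Then $\ell/m<1/3$ and $\sqrt{tv_\ell}<1/3$, and so $v_\ell\ge8/9$. Consider
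\[
\lambda^*=\frac{\alpha\sqrt{2tv_\ell}}{v_\ell}=\frac{\sqrt2\,\kappa}{n\sqrt{tv_\ell}}.
\]
The first expression shows that $\lambda^*<1$. The second shows that $\lambda^*>2/n$, because $\kappa\ge\ln2$. Hence some $\lambda\in\Lambda$ is within a factor $\sqrt2$ of $\lambda^*$. Both $\lambda^*v_\ell/\alpha$ and $2\kappa/(\lambda^*n)$ equal $\sqrt{2tv_\ell}$. For this $\lambda$, the right side of (\ref{eq:gap}) is therefore at most
\[
\frac\ell m+\Big(\sqrt2+\frac1{\sqrt2}\Big)\sqrt{2tv_\ell}\le3\Psi(t).\qedhere
\]
\end{proof}

The marginal transfer reward involves the law $\nu$, which depends on the unknown environment. The learner does, however, know a family $\cB$ of policies that is certain to contain $b_{n+1}$. For the algorithms of \cite{flynn}, this family is indexed by the prior. Let $\cL^b_\lambda(\cQ)$ denote $\cL_\lambda(\cQ)$ for the deployments $\pi_P=(b,A_P)$, and let
\[
\cL^{\cB}(\cQ)=\max\Big\{0,\ \max_{\lambda\in\Lambda}\inf_{b\in\cB}\cL_\lambda^b(\cQ)\Big\}.
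\]

\begin{theorem}\label{thm:marginal}
Let $\cB$ be a non-random family with $b_{n+1}\in\cB$ almost surely. For any environment and any behaviour policies, with probability at least $1-\delta$, for all $\cQ$,
\[
\cR(\cQ)\ge\cL^{\cB}(\cQ).
\]
If $\cB$ is finite and the learner is $\alpha$-exploring, then with the same probability we have in addition
\[
\cL^{\cB}(\cQ)\ge\min_{b\in\cB}\E_{P\sim\cQ}[V(b,A_P)]-3\,\Psi\Big(\frac{\kappa(\cQ)+\ln|\cB|}{\alpha n}\Big).
\]
\end{theorem}

\begin{proof}
Take $\theta=(P,b)$ and $\pi_\theta=(b,A_P)$. Although $\nu$ is unknown, it is not random, so $\cP\otimes\nu$ is a valid hyperprior. Moreover $\KL(\cQ\otimes\nu\|\cP\otimes\nu)=\KL(\cQ\|\cP)$. By the first part of the previous proof, with probability at least $1-\delta/2$, for all $\cQ$ and $\lambda\in\Lambda$,
\[
\cR(\cQ)=\cV(\cQ\otimes\nu)\ge\E_{b\sim\nu}[\cL_\lambda^b(\cQ)]\ge\inf_{b\in\cB}\cL_\lambda^b(\cQ).
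\]
For the second claim, let the hyperprior be the product of $\cP$ and the uniform distribution on $\cB$. Apply (\ref{eq:gap}) to the product of $\cQ$ and the point mass at $b$. It shows that, for every $b$, the difference $\E_{P\sim\cQ}[V(b,A_P)]-\cL^b_\lambda(\cQ)$ is at most the right side of (\ref{eq:gap}) with $\kappa=\kappa(\cQ)+\ln|\cB|$. The choice of $\lambda$ made after (\ref{eq:gap}) does not depend on $b$, so the same argument completes the proof.
\end{proof}

Theorem \ref{thm:marginal} bounds the same quantity as Theorem \ref{thm:old}, without monotonicity, $c_n$ or $\bmin$. The bound contains no complexity term for $\cB$. The infimum does lose something when the reward varies greatly over $\cB$.

The next lemma evaluates $\Psi$. Its proof is in the appendix.

\begin{lemma}\label{lem:rates}
For $0<t\le1$,
\[
\sqrt t\le\Psi(t)\le
\begin{cases}
2\sqrt t&\text{if }K=2,\\[2pt]
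5\sqrt{t\ln(e\min\{m,1/t\})}&\text{if }K=3,\\[2pt]
\min\big\{\sqrt{6Km^{K-3}t},\ 7t^{1/(K-1)}\big\}&\text{if }K\ge4.
\end{cases}
\]
For $K\ge4$, the upper bound is exact up to a factor that depends only on $K$, and
\begin{equation}\label{eq:vl}
v_\ell\le6(\ell+1)^2G_\ell/m^2 .
\end{equation}
\end{lemma}

For fixed $K$, $\alpha$ and $\KL(\cQ\|\cP)$, the gap in Theorem \ref{thm:main} thus tends to zero as $n\to\infty$, whatever $m$ is.

For a direct comparison, we also record what can be gained while keeping exactly the hypotheses of Theorem \ref{thm:old}. The simple device here is progressive validation \cite{blum}: each posterior is scored only on the next observation. Let $\widetilde\cR(\cQ)=\E_{P\sim\cQ}[\frac1n\sum_i\bar R_i(P)]$, $\kappa'=\KL(\cQ\|\cP)+\ln(3/\delta)$, $\lambda=\sqrt{\bmin/(nm)}$ and
\[
\cL'(\cQ)=\frac1{\lambda nm}\bigg(\sum_{i,j}\E_{P\sim\cQ}\Big[\ln\Big(1+\lambda r_{ij}\frac{A_P(a_{ij}|D_i^{:j-1})}{b_i(a_{ij}|D_i^{:j-1})}\Big)\Big]-\kappa'\bigg).
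\]

\begin{proposition}\label{prop:same}
Under the hypotheses of Theorem \ref{thm:old}, with probability at least $1-\delta$, for all $\cQ$,
\[
\cR(\cQ)\ge\cL'(\cQ)-c_n-\frac{\lambda_1}{8n}-\frac{\kappa'}{\lambda_1}
\qquad\text{and}\qquad
0\le\widetilde\cR(\cQ)-\cL'(\cQ)\le\frac{1+2\kappa'}{\sqrt{nm\bmin}}.
\]
\end{proposition}

\begin{proof}
Condition on all tasks and all earlier rounds. The weighted reward in round $(i,j)$ then has mean $R_{T_i}(A_P(D_i^{:j-1}))$ and second moment at most $1/\bmin$. The two parts of Lemma \ref{lem:pb}, applied to the $nm$ rounds with failure probability $\delta/3$ each, give the second claim. Lemma 3 of \cite{flynn} states that, under monotonicity, $\cR(\cQ)\ge\widetilde\cR(\cQ)-c_n-\lambda_1/(8n)-\kappa'/\lambda_1$ for all $\cQ$, with probability at least $1-\delta/3$. The first claim follows.
\end{proof}

The within-task penalty of Theorem \ref{thm:old} is of order $m^{-1/2}$. Proposition \ref{prop:same} reduces it to order $(nm)^{-1/2}$ for any number of arms, but it retains $c_n$ and says nothing about $\cR_{\mathrm{on}}$.

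\section{An Algorithm For Lifelong Multi-Armed Bandits}

By the equality case of the Donsker--Varadhan inequality, $\cL_\lambda$ is maximised by the Gibbs hyperposterior
\[
\cQ_\lambda(dP)\propto\cP(dP)\prod_{i=1}^n\big(1+\lambda Z_i(\pi_P)\big),\qquad\pi_P=(A_P,A_P).
\]
This gives the following algorithm. Before each task, draw $P$ from the current hyperposterior. Play the whole task with the urn with probability $\alpha$, and with $A_P$ otherwise. Then update the hyperposterior to $\widehat\cQ$, the $\cQ_\lambda$ with the largest value of $\cL_\lambda(\cQ_\lambda)$. Since $\widehat\cQ$ maximises $\cL$, Theorem \ref{thm:main} shows that after $n$ tasks, with probability at least $1-\delta$,
\[
\cR_{\mathrm{on}}(\widehat\cQ)\ge\cL(\widehat\cQ)\ge\sup_{\cQ}\Big\{\cR_{\mathrm{on}}(\cQ)-3\,\Psi\Big(\frac{\kappa(\cQ)}{\alpha n}\Big)\Big\}.
\]
Each evaluation of $Z_i(\pi_P)$ takes $O(m)$ calls to the base algorithm. When $\cP$ has finite support, the hyperposterior and its bound can both be computed exactly.

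\section{Optimality}\label{sec:lower}

We now show that $\Psi$ is the best possible rate for bounds that, like Theorems \ref{thm:old} and \ref{thm:main}, cover all base algorithms and all environments. We hide information in the rewards so that it can be read only after particular pull counts have been reached (Lemma \ref{lem:share}). We then convert this into a lower bound for estimation (Lemma \ref{lem:assouad}) and choose where to hide the information (Lemmas \ref{lem:packing} and \ref{lem:tree}).

A \emph{table} $S$ assigns a sign $S_c\in\{\pm1\}$ to each count vector $c$ with $1\le|c|\le m$. A \emph{reader} is a possibly randomised procedure that chooses $m$ actions, and that may look up $S_c$ only when its current count vector is at least $c$. The next lemma is based on Shamir's secret sharing \cite{shamir}. We write $[d]=\{1,\dots,d\}$.

\begin{lemma}\label{lem:share}
Fix $d\ge1$ and $\eta\in(0,1)$. To each $x\in[d]$ and each table $S$ one can assign a random task with the following properties.
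\begin{enumerate}
\item[(i)] Every reward of arm $a$ is within $\eta$ of $\mathbb I\{a=1\}$, and it determines $x$.
\item[(ii)] Under any policy, with probability at least $1-\eta$, a fixed decoder recovers $S_c$ from $D^{:j}$ for all $j$ and all $c\le N(D^{:j})$.
\item[(iii)] For any policy, there is a reader that is given $x$ and that, for every $S$, generates actions and rewards with the same law as the policy does in the random task.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbb F$ be a field of odd prime order at least $m^2/\eta$. Independently for each $c$, draw \emph{shares} $(\psi_{c,a})_{a:c_a>0}$ in $\mathbb F$, uniformly subject to $\sum_a\psi_{c,a}=S_c$. Let $f_{c,a}(\zeta)$ be a polynomial of degree less than $c_a$ whose coefficient of $\zeta^{c_a-1}$ is $\psi_{c,a}$, and whose other coefficients are independent and uniform. These polynomials define the task. A pull of arm $a$ draws a fresh uniform point $\zeta\in\mathbb F$ and pays
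\[
(1-\eta)\,\mathbb I\{a=1\}+\eta\,\mathrm{enc}\big(x,\zeta,(f_{c,a}(\zeta))_{c:c_a>0}\big),
\]
where $\mathrm{enc}$ is a fixed injection into $[0,1]$. This gives (i).

With probability at least $1-\eta$, all $m$ points are distinct. On this event, if $c\le N(D^{:j})$, interpolation recovers each $f_{c,a}$, and the shares sum to $S_c$. This gives (ii).

For (iii), note that the values of $f_{c,a}$ at any $c_a-1$ distinct points are independent and uniform given its share. Together with the share, they determine $f_{c,a}$. Also, given some of the shares of $c$, any other share is uniform unless it is the last one. We can therefore sample the task lazily. At the first $c_a-1$ distinct points of arm $a$, return uniform values for $f_{c,a}$. At the next distinct point, draw $\psi_{c,a}$ uniformly, unless it is the last undrawn share of $c$. In that case, look up $S_c$ and solve for the share. By then each arm $a$ has been pulled at least $c_a$ times, so the lookup is allowed.
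\end{proof}

A \emph{layout} has levels $k=0,\dots,L-1$. Each level has a finite label set $J_k$ and a weight $\epsilon_k>0$. The layout maps each array of signs $s=(s_{k,w})_{k,\,w\in J_k}$ to a table $S(s)$, and it has a finite set $\cZ$ of deterministic readers. We require two properties.
\begin{enumerate}
\item[(L1)] On $S(s)$, the fraction of rounds in which $z\in\cZ$ plays arm 1 is $p_z+\sum_k\epsilon_k\xi_{z,k}s_{k,z_k}$. Here $p_z$, the signs $\xi_{z,k}$ and the labels $z_k\in J_k$ do not depend on $s$. If $z$ is uniform on $\cZ$, then $z_k$ is uniform on $J_k$.
\item[(L2)] The lookups of any reader in $S(s)$ can be answered by adaptively querying at most six signs of $s$ at each level.
\end{enumerate}
From now on, $1\le d\le n$ are integers and $t=d/n$. The \emph{hardness} of a layout is
\[
\Gamma=\Big(\sum_k\epsilon_k^2\min\{1,t|J_k|\}\Big)^{1/2}.
\]
The following lemma is a Bayesian form of Assouad's method.

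\begin{lemma}\label{lem:assouad}
For every layout there is a family of $|\cZ|2^d$ policies with the following property. For any behaviour policies and any estimator $\widehat V$ based on $n$ tasks, some environment satisfies
\[
\E\big[\max_q|\widehat V(q)-V(q,q)|\big]\ge\Gamma/100,
\]
where the maximum is over the family.
\end{lemma}

\begin{proof}
Let $\gamma_k^2=\min\{1,t|J_k|\}/12$, $\sigma^2=\sum_k\epsilon_k^2\gamma_k^2=\Gamma^2/12$ and $\eta=\sigma/1000$.

\emph{Environments and policies.} The environments are indexed by arrays of signs $\omega=(\omega_{k,w,x})$, with $w\in J_k$ and $x\in[d]$. To draw a task, draw $x$ uniformly, draw independent signs $s_{k,w}$ with means $\gamma_k\omega_{k,w,x}$, and apply Lemma \ref{lem:share} to $x$ and $S(s)$. We take $\omega$ to be uniformly random and bound the average of the maximal error $\Delta$.

The policies are indexed by $z\in\cZ$ and $I\subseteq[d]$. Policy $q_{z,I}$ takes the first action of $z$ and so learns $x$. If $x\in I$, it continues as $z$, using the decoder for lookups. Otherwise it plays arm 2 from then on. By (i), (ii) and (L1), there are constants $p_{z,I}$ that do not depend on $\omega$ such that
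\[
\Big|V(q_{z,I},q_{z,I})-p_{z,I}-\frac1d\sum_{x\in I}g_{z,x}(\omega)\Big|\le2\eta,\qquad
g_{z,x}(\omega)=\sum_k\epsilon_k\gamma_k\xi_{z,k}\omega_{k,z_k,x}.
\]
Let $\widehat\omega$ minimise $\max_{z,I}|\widehat V(q_{z,I})-p_{z,I}-\frac1d\sum_{x\in I}g_{z,x}(\widehat\omega)|$, and put $e_{z,x}=g_{z,x}(\widehat\omega)-g_{z,x}(\omega)$. The triangle inequality gives $|\frac1d\sum_{x\in I}e_{z,x}|\le2(\Delta+2\eta)$ for all $z$ and $I$. Applying this to $I=\{x:e_{z,x}>0\}$ and to its complement yields
\begin{equation}\label{eq:l1}
\frac1d\sum_x|e_{z,x}|\le4(\Delta+2\eta)\qquad\text{for all }z.
\end{equation}

\emph{The posterior.} By (iii) and (L2), we can generate the training data with at most six queries per level and per task. Let $O$ be the complete record of this simulation, including each task's $x$, the queried signs and the estimator's randomness. A newly queried sign $s$ contributes a factor $(1+\gamma_k\omega_{k,w,x}s)/2$ to the likelihood. No other factor depends on $\omega$, so the coordinates of $\omega$ are independent given $O$.

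Let $\mu_{k,w,x}=\E[\omega_{k,w,x}|O]$. During the simulation, the posterior mean of a coordinate is a martingale that starts at zero. It moves only when the corresponding sign is queried, and then from $\mu$ to $(\mu+\gamma_ks)/(1+\gamma_k\mu s)$, where $s$ has probability $(1+\gamma_k\mu s)/2$. This step has conditional variance
\[
\frac{\gamma_k^2(1-\mu^2)^2}{1-\gamma_k^2\mu^2}\le\gamma_k^2.
\]
There are at most $6n$ queries at level $k$, so
\begin{equation}\label{eq:post}
\frac1{d|J_k|}\sum_{w,x}\E[\mu_{k,w,x}^2]\le\frac{6n\gamma_k^2}{d|J_k|}\le\frac12 .
\end{equation}

\emph{The error.} Let $\omega'$ be an independent copy of $\omega$ given $O$. Fix $z$ and $x$, and let $\chi_k=\mathbb I\{\omega_{k,z_k,x}\ne\omega'_{k,z_k,x}\}$. Given $O$ and $(\chi_k)$, the difference $g_{z,x}(\omega)-g_{z,x}(\omega')$ is a sum of independent uniform signs with coefficients $2\epsilon_k\gamma_k\chi_k$. By Khintchine's inequality \cite{szarek}, the mean absolute value of such a sum is at least $1/\sqrt2$ times the Euclidean norm of its coefficients. Since $\widehat\omega$ is a function of $O$,
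\begin{align*}
\E\big[|e_{z,x}|\,\big|\,O\big]&\ge\frac12\,\E\big[|g_{z,x}(\omega)-g_{z,x}(\omega')|\,\big|\,O\big]
\ge\frac1{\sqrt2}\,\E\Big[\Big(\sum_k\epsilon_k^2\gamma_k^2\chi_k\Big)^{1/2}\,\Big|\,O\Big]\\
&\ge\frac1{\sqrt2\,\sigma}\sum_k\epsilon_k^2\gamma_k^2\,\frac{1-\mu_{k,z_k,x}^2}2 .
\end{align*}
The last step uses $\sqrt y\ge y/\sigma$ for $0\le y\le\sigma^2$. Now average over $O$, $x$ and $z$. By (L1) and (\ref{eq:post}), the result is at least $\sigma/(4\sqrt2)$. By (\ref{eq:l1}), $\E[\Delta]\ge\sigma/(16\sqrt2)-2\eta\ge\sigma/24\ge\Gamma/100$.
\end{proof}

It remains to construct hard layouts. One level suffices unless $K=3$.

\begin{lemma}\label{lem:packing}
For each integer $1\le h\le m/5$, there is a layout with $|\cZ|\le n$ and $\Gamma\ge\frac h{2m}\min\{1,\sqrt{tG_{5h}}\}$.
\end{lemma}

\begin{proof}
Consider the count vectors of size $m-h$. At most $B(4h)$ of them lie within $\ell_1$ distance $2h$ of a given one. To see this, take the first $K-1$ coordinates $y$ of the difference, and encode each as $2y$ if $y\ge0$ and as $-2y-1$ otherwise. This is an injection into the non-negative integer vectors of length $K-1$ with sum at most $4h$, of which there are $B(4h)$.

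A greedy choice therefore gives at least $B(m-h)/B(4h)$ vectors at pairwise distance more than $2h$. The ratio $B(s+h)/B(s)=\prod_{a=1}^{K-1}(1+h/(s+a))$ decreases in $s$, and $4h\le m-h$. So this number is at least $B(m)/B(5h)=G_{5h}$. Let $J_0$ consist of these vectors, keeping only $n$ of them if there are more. Since $tn\ge1$, we have $\min\{1,t|J_0|\}\ge\min\{1,tG_{5h}\}$.

Set $S_c=s_{0,c}$ for $c\in J_0$, and $S_c=1$ otherwise. There is one reader for each $c\in J_0$. It pulls arms until its counts equal $c$ and looks up $S_c$. For the last $h$ rounds it plays arm 1 if $S_c=1$, and arm 2 if not. This gives (L1) with $\epsilon_0=h/(2m)$. If $c,c'\le N$ and $|N|=m$, then $\|c-c'\|_1\le2h$. So no reader can look up two members of $J_0$, which gives (L2).
\end{proof}

With three arms, every dyadic scale of remaining time contributes equally. We capture all scales at once with a tree in which each hidden sign permutes the children of its node.

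\begin{lemma}\label{lem:tree}
If $K=3$ and $m\ge5$, there is a layout with $|\cZ|\le4n$ and $\Gamma\ge\frac1{32}\sqrt{t\ln(e\min\{m,1/t\})}$.
\end{lemma}

\begin{proof}
Let $L\ge1$ be the largest integer with $2^{L+1}\le m-1$ and $4^{L-1}\le1/t$. By maximality, $\min\{m,1/t\}\le8^L$, and so $\ln(e\min\{m,1/t\})\le4L$. Let $h_k=2^{L-k}\lfloor(m-1)/2^{L+1}\rfloor$ for $0\le k\le L$. Then $m/4\le h_0<m/2$.

The nodes at level $k$ are the pairs $(i,j)\in\{0,\dots,2^k-1\}^2$. The children of $(i,j)$ are $(2i+e',2j+e'')$ with $e',e''\in\{0,1\}$. Give each node the position
\[
c^k(i,j)=\big(ih_k,\ jh_k,\ m-(i+j+2)h_k\big).
\]
This is a count vector of size $m-2h_k\ge1$. Different nodes have different positions, and the position of a child is coordinatewise at least that of its parent.

Let $J_k=(\{\pm1\}\times\{0,1\})^k$. Given $s$, we define bijections $\phi_k$ from $J_k$ to the nodes at level $k$. The map $\phi_0$ sends the empty word to the root. If $\phi_k(w)=(i,j)$, let
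\[
\phi_{k+1}\big(w,(\xi,e'')\big)=\Big(2i+\frac{1+\xi s_{k,w}}2,\ 2j+e''\Big).
\]
For $k<L$, the table stores $s_{k,w}$ at position $c^k(\phi_k(w))$. All its other entries are $1$.

Let $\cZ=J_L$, so that $|\cZ|=4^L\le4n$. For $z\in\cZ$, let $z_k$ be its prefix of length $k$, and let $\xi_{z,k}$ be the sign in its $(k+1)$st letter. For $k=0,\dots,L-1$, reader $z$ raises its counts to $c^k(\phi_k(z_k))$, looks up $s_{k,z_k}$ and computes $\phi_{k+1}(z_{k+1})$. It then raises its counts to $c^L(\phi_L(z))$ and finishes with arm 3. It pulls arm 1 exactly $\sum_{k<L}h_{k+1}(1+\xi_{z,k}s_{k,z_k})/2$ times. Hence (L1) holds with $\epsilon_k=h_{k+1}/(2m)\ge2^{-k}/16$.

To answer a lookup at a node, descend to it from the root. At each ancestor, query the stored sign, which determines the label of the next node. If the reader's final count vector is $N$, then every node visited in this way has position at most $N$. The condition $c^k(i,j)\le N$ means that $ih_k\le N_1$, $jh_k\le N_2$ and $N_1+N_2\le(i+j+2)h_k$. So $\lfloor N_1/h_k\rfloor-i$ and $\lfloor N_2/h_k\rfloor-j$ are non-negative integers with sum at most two. There are six such pairs, which gives (L2).

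Finally, $t|J_k|=t4^k\le1$ for $k<L$, and so $\Gamma^2\ge Lt/256$.
\end{proof}

Combining these lemmas gives our lower bound.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $m\ge5$ and $1\le d\le n$. There are a base algorithm $A$ and a set $\Pi$ of at most $4n2^d$ priors with the following property. For any behaviour policies and any estimator $\widehat V$ based on $n$ tasks, both of which may depend on $A$ and $\Pi$, some environment satisfies
\[
\E\Big[\max_{P\in\Pi}\big|\widehat V(P)-V(A_P,A_P)\big|\Big]\ge\frac{\Psi(d/n)}{16000\,K^{5/2}}.
\]
The factor $K^{5/2}$ can be omitted if $K\le3$ or if $\Psi(d/n)>20/m$.
\end{theorem}

\begin{proof}
Assign a different prior $P$ to each policy in Lemma \ref{lem:assouad}, and let $A_P$ be that policy. It suffices to find a layout with $|\cZ|\le4n$ and $\Gamma\ge\Psi(t)/(160K^{5/2})$, or $\Gamma\ge\Psi(t)/160$ in the cases where the factor is omitted.

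If $K=2$, use Lemma \ref{lem:packing} with $h=\lfloor m/5\rfloor\ge m/10$. With Lemma \ref{lem:rates}, this gives $\Gamma\ge\sqrt t/20\ge\Psi(t)/40$. If $K=3$, Lemmas \ref{lem:rates} and \ref{lem:tree} give $\Gamma\ge\Psi(t)/160$.

Let $K\ge4$, and let $\ell\ge0$ be the smallest integer with $tG_\ell\le1$. Since $G_m=1$, we have $\ell\le m$. By (\ref{eq:vl}), $\Psi(t)\le(\ell+\sqrt6(\ell+1))/m$.

If $\ell\ge6$, then $\Psi(t)\le4\ell/m$. Take $h=\lfloor(\ell-1)/5\rfloor\ge\ell/10$. Since $5h<\ell$, we have $tG_{5h}>1$. Lemma \ref{lem:packing} gives $\Gamma\ge\ell/(20m)\ge\Psi(t)/80$.

If $\ell\le5$, then $\Psi(t)\le20/m$. By (\ref{eq:vl}) we also have $\Psi(t)\le\sqrt{6tG_0}/m$, and so $\Psi(t)\le\frac{20}m\min\{1,\sqrt{tG_0}\}$. Take $h=1$. Since $G_5=G_0/B(5)\ge G_0/K^5$, Lemma \ref{lem:packing} gives $\Gamma\ge\Psi(t)/(40K^{5/2})$.
\end{proof}

To compare this with Theorem \ref{thm:main}, let $d\ge\ln n$, $\delta=1/n$ and $\alpha=1$, and let $\cP$ be uniform on $\Pi$. Every $\cQ$ on $\Pi$ has $\kappa(\cQ)\le6d$. Since $\Psi(6t)\le\sqrt6\,\Psi(t)$, the gap in Theorem \ref{thm:main} is at most $8\Psi(d/n)$. Conversely, suppose that some bound, in every environment, is valid and has gap at most $w$ for all $\cQ$ with probability $1-1/n$. Evaluating it at point masses and clipping to $[0,1]$ gives an estimator, so
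\[
w\ge\frac{\Psi(d/n)}{16000\,K^{5/2}}-\frac1n .
\]
The last term is of lower order, because $\Psi(d/n)\ge n^{-1/2}$. Together with Lemmas \ref{lem:rates} and \ref{lem:tree}, this shows that all three rates in the abstract are minimax optimal for fixed $K$.

Finally, the change of exploration rule is necessary. A learner that keeps all action probabilities above a constant, as Theorem \ref{thm:old} requires, cannot achieve a rate that is uniform in $m$.

\begin{proposition}\label{prop:soft}
Let $m\bmin\ge2$. There are a policy $q$ and two environments with the following property. If all behaviour probabilities are at least $\bmin$, then in one of the two environments, any estimator of $V(q,q)$ errs by more than $\bmin/10$ with probability at least $\frac12(1-ne^{-m\bmin/8})$.
\end{proposition}

\begin{proof}
Let $h=\lfloor m\bmin/2\rfloor\ge m\bmin/4$ and $c=(m-h,0,\dots,0)$. Apply Lemma \ref{lem:share}, with $d=1$ and $\eta=\bmin/100$, to two tables that differ only at $c$. Let $q$ pull arm 1 for $m-h$ rounds, decode $S_c$, and finish with arm 1 or arm 2 according to this sign. Its two values differ by at least $h/m-4\eta>\bmin/5$.

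By (iii), the two data distributions can be coupled so that they agree unless arm 2 is pulled at most $h$ times in some task. In each task, the number of pulls of arm 2 stochastically dominates a $\mathrm{Binomial}(m,\bmin)$ variable. The Chernoff bound and a union bound show that the total variation distance is at most $ne^{-m\bmin/8}$. An estimate with error at most $\bmin/10$ identifies the environment, and the claim follows.
\end{proof}

\section{Related Work}

The model, the marginal transfer reward and the problem of replacing $c_n$ are due to Flynn et al.\ \cite{flynn}, who build on Pentina and Lampert \cite{pentina}. For supervised tasks, Ding et al.\ \cite{ding} gave PAC-Bayesian bounds that are suited to small samples per task. Zhang et al.\ \cite{zhang} gave a PAC-Bayesian bound for lifelong reinforcement learning. Its empirical term contains the exact values of policies in the training tasks, which are not observed here.

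Logarithmic smoothing gives PAC-Bayesian bounds for contextual bandit policies, from batch data \cite{sakhi} and from adaptive data \cite{haddouche}. The policies evaluated there do not depend on a history. We use the same concentration argument. Our additions are the estimate to which it is applied and the lower bounds.

Offline replay of bandit algorithms was studied by Li et al.\ \cite{li}, and per-arm queues by Mandel et al.\ \cite{mandel15}. Mandel et al.\ \cite{mandel16} identified the bias caused by the random length of a replay. They corrected it, for a rejection sampler, by dividing by the probability that the replay lasts long enough. Our weights $G_{m-j}$ follow this principle, and the urn is what makes that probability known for queues. Meng et al.\ \cite{meng} use replay to compare bandit algorithms when missing rewards can be drawn from the real environment. Praharaj et al.\ \cite{praharaj} obtain asymptotic confidence intervals from a fitted simulator of one bandit.

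The closest sample complexity results are those of Sharma and Suggala \cite{sharma} and Kwon et al.\ \cite{kwon}. The former tune bandit algorithms at a rate of order $n^{-1/2}$, but they use up to $Km$ pulls per training task, and they leave optimal data collection open. We use $m$ pulls, as the lifelong setting requires. The latter study environments with $M$ possible tasks, and learn a near-optimal policy from $\mathrm{poly}(K)+\mathrm{poly}(M,m)^{\min\{M,m\}}$ tasks. Their result is stronger than ours when $M$ is small and $K$ is large, but it is exponential in $m$ for general environments. Hard instances that reveal information only after a particular sequence of actions appear in \cite{kwon2}, for reward-mixing Markov decision processes.

\section{Conclusion}

We proved computable PAC-Bayesian bounds for lifelong bandits that hold for arbitrary adaptive behaviour policies. With urn exploration, the bound on the on-policy transfer reward attains the minimax rate, whose form changes at three arms.

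Some limitations remain. Our results are theoretical, and the rate deteriorates quickly with $K$. For $m=20$, the second moment bound $v_0$ is about $1.9$, $5.0$ and $17.5$ for two, three and four arms. With ten arms and $100$ tasks, as in the first experiment of \cite{flynn}, our guarantee on the gap is vacuous. Theorem \ref{thm:lower} shows that deterioration with $K$ cannot be avoided in general. However, it uses a specially constructed base algorithm and large finite sets of rewards, so faster rates may be possible for binary rewards or for particular algorithms. It also concerns certifying all priors at once. We have not determined the optimal rate for merely finding a good prior, or for cumulative regret across tasks.

\appendix

\section{Additional Proofs}

\subsection{Proof of Lemma \ref{lem:rates}}

\begin{proof}
Put $y=\ell/m$. Since $v_\ell\ge1-y^2$ and $t\le1$, each term in the minimum in (\ref{eq:psi}) is at least $\sqrt t\,(y+\sqrt{1-y^2})\ge\sqrt t$.

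If $K=2$, then $v_0=\frac{m+1}{m^2}\sum_{s<m}\frac{2s+1}{s+1}\le4$, and we take $\ell=0$.

If $K=3$, then
\[
v_\ell=\frac{(m+1)(m+2)}{m^2}\sum_{s=\ell}^{m-1}\frac{2s+1}{(s+1)(s+2)}\le12\sum_{s=\ell}^{m-1}\frac1{s+2}\le12\ln\frac{m+1}{\ell+1}.
\]
Take $\ell=\lfloor m\sqrt t\rfloor$. Then $\ell/m\le\sqrt t$ and $\frac{m+1}{\ell+1}\le\min\{m+1,2/\sqrt t\}\le e\min\{m,1/t\}$. The claim follows because $1+\sqrt{12}\le5$.

Let $K\ge4$. For $s\ge\ell$ we have $G_s/G_\ell\le\prod_{a=1}^3\frac{\ell+a}{s+a}$. Therefore
\[
v_\ell\le\frac{G_\ell}{m^2}(\ell+1)(\ell+2)(\ell+3)\sum_{s\ge\ell}\frac2{(s+2)(s+3)}=\frac{2(\ell+1)(\ell+3)G_\ell}{m^2},
\]
which implies (\ref{eq:vl}). Taking $\ell=0$ and using $G_0\le Km^{K-1}$ gives $\Psi(t)\le\sqrt{6Km^{K-3}t}$.

Next, let $\tau=t^{1/(K-1)}$ and $\ell=\lceil(m+1)\tau\rceil-1$. Then $\ell/m\le2\tau$. Since $G_\ell\le(\frac{m+1}{\ell+1})^{K-1}$, inequality (\ref{eq:vl}) gives
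\[
tv_\ell\le\frac{6t(m+1)^2}{m^2}\Big(\frac{m+1}{\ell+1}\Big)^{K-3}\le24\tau^2 .
\]
Hence $\Psi(t)\le(2+\sqrt{24})\tau\le7\tau$.

For the reverse inequality, consider any $\ell$. If $\ell\ge m\tau/2$, its term in (\ref{eq:psi}) is at least $\tau/2$. Otherwise $2\ell<m$ and $\ell+1\le\max\{1,m\tau\}$. Keep only the summands $s=\ell,\dots,2\ell$ of $v_\ell$, and use $G_{2\ell}\ge(m/(K(\ell+1)))^{K-1}$. This gives
\[
tv_\ell\ge\frac{t(\ell+1)^2G_{2\ell}}{m^2}\ge K^{1-K}\,t\Big(\frac m{\ell+1}\Big)^{K-3}\ge K^{1-K}\min\{m^{K-3}t,\ \tau^2\}.\qedhere
\]
\end{proof}

\end{document}
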